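\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\AS}{\Psi^{(\mathrm{asst})}}
\newcommand{\IS}{\Psi^{(\mathrm{item})}}
\newcommand{\hv}{\hat v}
\newcommand{\hth}{\hat\theta}
\newcommand{\Lazy}{\textsc{Lazy}}
\newcommand{\Sweep}{\textsc{Sweep}}

\title{Multinomial Logit Bandit with Capacity-Dependent Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many assortment switches a multinomial logit bandit algorithm needs when there are $N$ items, the capacity is $K$, and the horizon is $T=nN$. Dong, Li, Zhang and Zhou (2020) obtained almost optimal regret with $O(N\log\log T)$ switches for a known horizon and $O(N\log T)$ switches for an unknown one. Their lower bounds use $K=1$. We show that a larger capacity lowers the switching cost, and we determine by how much. For regret $O(\sqrt{NT})$ and $K\le N/4$, the answer changes form when $n$ is of order $K^4$. Above this point it is $\Theta\big(N\log(2+\frac{\log n}{\log 2K})\big)$ for a known horizon and $\Theta\big(N\frac{\log n}{\log 2K}\big)$ for an unknown one. Below it, the answer in both settings is $\frac NK n^{1/4}$ up to a factor $O(\log 2K)$, which can be polynomially smaller than $N$.
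\end{abstract}

\section{Introduction}

In the MNL-bandit problem a seller has $N$ items. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown preference parameter $v_i\in[0,1]$. At step $t$ the seller offers an assortment $S_t\subseteq[N]$ of at most $K$ items, where $1\le K\le N$. The customer's choice $o_t$ equals $i\in S_t\cup\{0\}$ with probability $v_i/(1+v(S_t))$. Here $0$ means no purchase, $v_0=1$, and $v(S)=\sum_{i\in S}v_i$. The expected reward of an assortment and the regret are
\[
R(S,v)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad
\Reg_T=\sum_{t=1}^T\Big(\max_{|S|\le K}R(S,v)-R(S_t,v)\Big).
\]

Rearranging a display is expensive. Dong, Li, Zhang and Zhou~\cite{DLZZ20} therefore introduced the assortment switching cost and the item switching cost,
\[
\AS_T=\sum_{t<T}\ind[S_t\ne S_{t+1}],\qquad \IS_T=\sum_{t<T}|S_t\oplus S_{t+1}|,
\]
where $\oplus$ is the symmetric difference. For a known horizon $T\ge N^4$, they achieved regret $O(\sqrt{NT\log T}\log\log T)$ with $O(N\log\log T)$ expected assortment switches. Their anytime algorithm, which is not told $T$, has regret $O(\sqrt{NT\log T})$ with $O(N\log T)$ switches. They also proved lower bounds of $\Omega(N\log\log T)$ and $\Omega(N\log T/\log\log(NT))$ for the two settings.

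Both lower bounds use instances with $K=1$, where the problem is an ordinary multi-armed bandit. A larger display lets the seller test many items with one switch. On the other hand, most of its slots may be occupied by items that are too valuable to remove. This paper determines the balance between these two effects.

\paragraph{Our results.}
Throughout, $T\ge N$, $n=T/N$, and $\log$ has base $2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

For every $N$, $K$ and $T$, we give algorithms with expected regret $O(\sqrt{NT})$ and
\begin{align*}
\E\AS_T&\lesssim\min\Big\{\frac NK\big(\log 2K+n^{1/4}\sqrt{\log 2n}\big),\ N\log\Big(2+\frac{\log n}{\log 2K}\Big)\Big\}&&\text{(known horizon)},\\
\E\AS_T&\lesssim\min\Big\{\frac NK\,n^{1/4}\log 2K,\ N\Big(1+\frac{\log n}{\log 2K}\Big)\Big\}&&\text{(anytime)}.
\end{align*}
These are Theorems~\ref{thm:warm}, \ref{thm:fh} and~\ref{thm:at}. They improve both the switching cost and the regret of the two algorithms above, and they do not need $T\ge N^4$.

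For every $K\le N/4$ we prove corresponding lower bounds (Theorems~\ref{thm:lb-warm}, \ref{thm:lb-fh} and~\ref{thm:lb-at}). This is the range in which Chen and Wang~\cite{CW18} showed that every algorithm has worst-case expected regret $\Omega(\sqrt{NT})$. The least number of assortment switches compatible with regret $O(\sqrt{NT})$ is as follows, where $C$ is a large constant.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $C\le n\le CK^4$ & $n\ge CK^4$\\
\midrule
known horizon & $\frac NK n^{1/4}$, up to $O(\log 2K)$ & $\Theta\big(N\log(2+\frac{\log n}{\log 2K})\big)$\\[4pt]
anytime & $\frac NK n^{1/4}$, up to $O(\log 2K)$ & $\Theta\big(N\frac{\log n}{\log 2K}\big)$\\
\bottomrule
\end{tabular}
\end{center}
All six theorems allow a regret target $\Lambda\sqrt{NT}$ with $\Lambda\ge1$. This gives two further results. With a budget of $L$ switches, where $\frac NK\log 2K\lesssim L\lesssim N$, the minimax regret is $\sqrt{NT}+N(T/(KL))^{2/3}$ up to a factor $O(\log^{1/3}2n)$ (Corollary~\ref{cor:budget}). When $1\ll K\ll N$ and $n=K^\kappa$, with $\kappa>4$ not a power of two, the optimal switching cost is $(\lfloor\log\kappa\rfloor-1+o(1))N$ (Corollary~\ref{cor:stairs}).

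Two conclusions of~\cite{DLZZ20} thus depend on the capacity being small. First, if $T^{\Omega(1)}\le K$, then $O(N)$ switches suffice even without knowing the horizon, and the separation between the two settings in the right column disappears. Second, the two switching costs can be polynomially far apart. For $K=\lfloor N/4\rfloor$ and $T=N^2$, about $N^{1/4}$ assortment switches suffice, while $N/8$ item switches are necessary.

\paragraph{Technical contributions.}
The algorithms of~\cite{DLZZ20} may switch whenever one upper confidence bound (UCB) changes. Our algorithm switches only when the UCBs of the offered items have fallen by a threshold $\eta$ in total. The decrease for item $i$ is weighted by its margin $r_i-\hth$ over the estimated optimal revenue. At the optimal revenue $\theta$, any $K$ of the numbers $v_i(r_i-\theta)_+$ sum to at most $1$, so all $N$ of them sum to at most $\lceil N/K\rceil$. Consequently, once the items are known to relative accuracy $\rho$, all further learning triggers only about $\rho N/(K\eta)$ switches (Lemma~\ref{lem:switch}).

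For the lower bounds, we fill $K-m$ slots with clearly superior items and let all other items compete for the remaining $m$ slots. An algorithm can test many competitors at once and pay in regret, or test $O(m)$ at a time and pay in switches. The choice $m\approx K/n^{1/4}$ gives the left column of the table, and $m=1$ gives the right column.

\paragraph{Related work.}
The closest work is~\cite{DLZZ20}, from which we take the idea of deferring each item's UCB updates according to its own progress. Zhang et al.~\cite{ZYWZ22} study MNL-bandits with inventory constraints and obtain regret $\tilde O(T^{1-\alpha/2})$ with $O(T^\alpha)$ switches. We are not aware of an earlier switching bound for this problem that improves with $K$.

Several of our tools are known. The description of optimal assortments is from~\cite{RSS10}. Estimation through epochs is due to Agrawal et al.~\cite{AAGZ19}. Saha and Gaillard~\cite{SG24} compare each item with the no-purchase option without holding the assortment fixed, and we do the same. Our confidence widths follow the MOSS algorithm~\cite{AB09}, which is why no logarithm appears in the regret. Doubly exponential update schedules, and lower bounds that split time into intervals, are standard for bandits with few switches or batches~\cite{CDS13,PRCS16,GHRZ19,SX19}. In particular, Simchi-Levi and Xu~\cite{SX19} found phase transitions in the switching budget for multi-armed bandits. Recomputing an action only after enough aggregate progress appears, with a determinant criterion, in~\cite{APS11}. Our lower bounds use the comparison of neighboring sets from~\cite{CW18}.

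\section{Warm-up: An algorithm with fewer than $N$ assortment switches}\label{sec:warm}

This section introduces the two procedures from which all our algorithms are built, and combines them in the simplest way.

\paragraph{The static problem.}
For $w\in[0,1]^N$ let $\theta(w)=\max_{|S|\le K}R(S,w)$. The following standard facts are proved in Appendix~\ref{app:static}. The set $S(w)$ can be computed in polynomial time~\cite{RSS10}.

\begin{lemma}\label{lem:static}
Let $w,w'\in[0,1]^N$.
\begin{itemize}
\item[(a)] If $|S|\le K$, then $\sum_{i\in S}w_i(r_i-\theta(w))_+\le\theta(w)\le1$.
\item[(b)] There is a maximizer $S(w)$ all of whose items have $r_i\ge\theta(w)$. It satisfies $\sum_{i\in S(w)}w_i(r_i-\theta(w))=\theta(w)$.
\item[(c)] $\theta(w)-\theta(w')\le\sum_{i\in S(w)}(w_i-w_i')_+(r_i-\theta(w))$. In particular, $\theta$ is nondecreasing.
\end{itemize}
\end{lemma}

\paragraph{Epochs and levels.}
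Fix an item $i$ and look only at the steps at which it is offered. Each no-purchase among these steps completes an \emph{epoch of $i$}. Let $\Delta_{i,k}$ be the number of purchases of $i$ in its $k$-th epoch. Given the past and the event that $i\in S_t$ and $o_t\in\{0,i\}$, we have $o_t=i$ with probability $v_i/(1+v_i)$. Extending the observed outcomes by independent samples gives the following.

\begin{observation}
Under any algorithm and for each $i$, the variables $\Delta_{i,1},\Delta_{i,2},\dots$ are i.i.d.\ geometric on $\{0,1,\dots\}$ with mean $v_i$.
\end{observation}

The sequences of different items may be dependent, and we never use independence between them.

Put $u_i=v_i+1/K$, so that $\sum_{i\in S}u_i\le1+v(S)$ whenever $|S|\le K$. After $k$ epochs, item $i$ has \emph{credit} $W_{i,k}=\sum_{e\le k}(\Delta_{i,e}+1/K)$, whose mean is $ku_i$. A \emph{level} is a power of two that is at least $32$. Item $i$ \emph{passes} level $s$ when it completes epoch number
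\[
k_i(s)=\min\{k:W_{i,k}\ge s\}\le Ks .
\]
For a parameter $\nu\ge1$, define
\[
\ell_\nu(s)=1+\big(\ln(\nu/s)\big)_+,\qquad
\beta_\nu(s)=200\Big(\sqrt{\frac{\ell_\nu(s)}s}+\frac{\ell_\nu(s)}s\Big),\qquad
U_i(s)=(1+\beta_\nu(s))\frac{s}{k_i(s)} .
\]
Thus $U_i(s)$ is an optimistic estimate of $u_i$ that becomes available when $i$ passes $s$. We measure the errors by
\[
Z_i(s)=\frac{u_ik_i(s)}s,\qquad h_i(s)=\Big(\frac{U_i(s)}{u_i}-1\Big)_+,\qquad
\xi_i=\sup_s\Big(1-\frac{U_i(s)}{u_i}\Big)_+ .
\]
Suprema and sums over $s$ always range over levels, and $\|X\|_p=(\E|X|^p)^{1/p}$. The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
For every item $i$, level $s$ and $\nu\ge1$,
\[
\Big\|\sup_{s'}Z_i(s')\Big\|_4\lesssim1,\qquad \|h_i(s)\|_4\lesssim\beta_\nu(s),\qquad \|\xi_i\|_2\lesssim\nu^{-1/2}.
\]
\end{lemma}

\paragraph{The two procedures.}
A \emph{grid} $G$ consists of a nonempty finite set of \emph{coarse} levels together with all levels above the largest coarse one. Given $\nu$ and $G$, the UCB $\hv_i$ is the projection onto $[0,1]$ of
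\[
\min\{U_i(s): s\in G,\ i\text{ has passed }s\}-1/K ,
\]
with $\hv_i=1$ if the set is empty. For fixed $\nu$ and $G$, it is nonincreasing in time and satisfies
\begin{equation}\label{eq:sandwich}
\hv_i\ge v_i-u_i\xi_i,\qquad\text{and}\qquad \hv_i\le v_i+u_ih_i(s)\ \text{ for every passed }s\in G .
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
$\Sweep(s)$. Start with no data. For $j=0,1,\dots,\lceil\log K\rceil$:
\begin{enumerate}
\item Split the items that have not passed $s$ into at most $\lceil N/K\rceil$ blocks of size at most $K$.
\item Offer each block in turn until it has produced $2^js$ no-purchases.
\end{enumerate}
$\Lazy(\nu,\eta,G)$. At each step:
\begin{enumerate}
\item Compute $\hv$ from the data collected so far.
\item If this is the first step, or if $\sum_{i\in S}(r_i-\hth)(w_i-\hv_i)>\eta$, then \emph{recompute}: set $w\gets\hv$, $\hth\gets\theta(w)$ and $S\gets S(w)$.
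\item Offer $S$.
\end{enumerate}}}
\end{center}

Both procedures stop when the horizon is reached. Write
\[
J=\lceil N/K\rceil(1+\lceil\log K\rceil)\lesssim\frac NK\log 2K\lesssim N .
\]
Given $T$ and $\Lambda\ge1$, the warm-up algorithm sets
\begin{equation}\label{eq:param}
\nu=\Lambda^2n,\qquad \eta=\Lambda/\sqrt n ,
\end{equation}
and lets $s_1$ be the smallest level that is at least $\sqrt\nu$. It runs $\Sweep(s_1)$ and then $\Lazy(\nu,\eta,G)$, where $s_1$ is the only coarse level of $G$.

\begin{theorem}\label{thm:warm}
The warm-up algorithm satisfies $\E\Reg_T\lesssim\Lambda\sqrt{NT}$ and
\[
\E\AS_T\le J+O\Big(\frac NK\cdot\frac{n^{1/4}}{\Lambda^{3/2}}\sqrt{\log(2\Lambda^2n)}\Big).
\]
\end{theorem}

The proof uses three lemmas, which we state generally enough for the later sections. The first is proved in Appendix~\ref{app:sweep}.

\begin{lemma}\label{lem:sweep}
$\Sweep(s)$ offers at most $J$ blocks and takes $O(Ns)$ steps in expectation. When it finishes, every item has passed $s$.
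\end{lemma}

\paragraph{Upper bounding the number of assortment switches.}
The next lemma is where the factor $1/K$ is gained.

\begin{lemma}\label{lem:switch}
Consider a run of $\Lazy(\nu,\eta,G)$, and let $a$ be the largest coarse level. Let $\Gamma$ count the pairs $(i,s)$ such that $s$ is coarse and $i$ passes $s$ during the run. The expected number of recomputations after the first is at most
\[
\E\Gamma+O\Big(\frac N{K\eta}\big(\beta_\nu(a)+\nu^{-1/2}\big)\Big).
\]
\end{lemma}

\begin{proof}
Call a recomputation after the first \emph{fine} if no item has passed a coarse level since the previous recomputation. At most $\Gamma$ of them are not fine.

Let $\hv^\circ$ be the UCB vector at the last step of the run, and let $\theta^\circ=\theta(\hv^\circ)$. By monotonicity, $\hth\ge\theta^\circ$ throughout the run. In the period leading to a fine recomputation, the sum $\sum_i(r_i-\theta^\circ)_+\hv_i$ therefore falls by more than $\eta$. Every item whose UCB changes in this period had passed $a$ before the period began. By~\eqref{eq:sandwich}, the total decrease of $\hv_i$ after $i$ has passed $a$ is at most $u_id_i$, where $d_i=h_i(a)+\xi_i$. Hence
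\begin{equation}\label{eq:potential}
\eta\cdot\#\{\text{fine recomputations}\}\le\sum_{i=1}^Nu_i(r_i-\theta^\circ)_+\,d_i .
\end{equation}
Lemma~\ref{lem:conc} gives $\|d_i\|_2\lesssim\delta$, where $\delta=\beta_\nu(a)+\nu^{-1/2}$.

Split $[N]$ into $\lceil N/K\rceil$ blocks of size at most $K$, and apply Lemma~\ref{lem:static}(a) to each block. This gives
\begin{equation}\label{eq:mass}
\sum_{i=1}^N(\hv_i^\circ+1/K)(r_i-\theta^\circ)_+\le Q,\qquad\text{where } Q=3N/K .
\end{equation}
We must pass from $\hv_i^\circ+1/K$ to $u_i$, and handle the dependence between $\theta^\circ$ and $d_i$. Let $Y_i=\max\{1,\sup_sZ_i(s)\}$. Then $\hv_i^\circ+1/K\ge u_i/Y_i$ and $\E Y_i^4\lesssim1$. Define the deterministic quantities
\[
f(\theta)=\sum_iu_i(r_i-\theta)_+,\qquad \theta_j=\min\{\theta\ge0:f(\theta)\le2^jQ\}\quad(j\ge0).
\]
The sequence $\theta_j$ is nonincreasing and eventually zero.

If $\theta_j>0$, then $f(\theta_j)=2^jQ$, so $\pi_i=u_i(r_i-\theta_j)_+/(2^jQ)$ is a probability vector. On the event $\theta^\circ<\theta_j$, inequality~\eqref{eq:mass} gives $\sum_i\pi_i/Y_i\le2^{-j}$. Jensen's inequality then gives $\sum_i\pi_iY_i^4\ge16^j$. By Markov's inequality,
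\[
\Pr[\theta^\circ<\theta_j]\lesssim16^{-j},
\]
and this is trivially true when $\theta_j=0$.

Let $j^\circ$ be the least $j$ with $\theta_j\le\theta^\circ$. Then $\Pr[j^\circ=j]\lesssim16^{-j}$. By the Cauchy--Schwarz inequality, the right side of~\eqref{eq:potential} has expectation at most
\[
\sum_{j\ge0}\sum_iu_i(r_i-\theta_j)_+\,\E\big[d_i\,\ind[j^\circ=j]\big]\lesssim\sum_{j\ge0}2^jQ\cdot\delta\,4^{-j}\lesssim\frac{N\delta}K .\qedhere
\]
\end{proof}

\paragraph{Upper bounding the expected regret.}
The following lemma is proved in Appendix~\ref{app:regret}. It allows several consecutive runs of \Lazy{} that share their data.

\begin{lemma}\label{lem:regret}
Suppose that, from some stopping time until $T$, each step $t$ is played by a run of \Lazy{} with deterministic parameters $(\nu_t,\eta_t,G_t)$. Suppose that $\nu_t\le\nu$ and that all the grids have the same least level $s_1$. Let $\mathcal P$ be the set of pairs $(s,s')$ with $s'>2s$ that are consecutive in some $G_t$. The expected regret of these steps is at most a constant times
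\[
\sum_{t\le T}\big(\eta_t+\nu_t^{-1/2}\big)+N\sqrt\nu+N\sum_{(s,s')\in\mathcal P}s'\beta_\nu(s)+NKs_1 .
\]
The last term can be dropped if every item has passed $s_1$ at the start.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Here $\mathcal P$ is empty and $s_1\asymp\sqrt\nu$. By Lemmas~\ref{lem:sweep} and~\ref{lem:regret}, the regret is $O(N\sqrt\nu+T\eta+T/\sqrt\nu)=O(\Lambda\sqrt{NT})$.

At most $J$ switches occur up to and including the first step of \Lazy. Now apply Lemma~\ref{lem:switch} with $\Gamma=0$ and $\beta_\nu(s_1)\lesssim\nu^{-1/4}\sqrt{\log2\nu}$, noting that $\nu^{-1/4}/\eta=n^{1/4}\Lambda^{-3/2}$.
\end{proof}

\paragraph{The lower bound.}
The polynomial factors in Theorem~\ref{thm:warm} are necessary until the bound reaches $N$. We prove this in Appendix~\ref{app:lb-warm}.

\begin{theorem}\label{thm:lb-warm}
Let $K\le N/4$ and $1\le\Lambda\le\sqrt n/256$. Suppose that an algorithm has $\E\Reg_T\le\Lambda\sqrt{NT}$ on all instances. Then on some instance
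\[
\E\AS_T\gtrsim\frac NK+\min\Big\{N,\ \frac NK\cdot\frac{n^{1/4}}{\Lambda^{3/2}}\Big\},
\]
and on some instance $\E\IS_T\ge N/8$.
\end{theorem}

\begin{corollary}\label{cor:budget}
There is an absolute constant $c>0$ such that the following holds for $K\le N/4$ and $2J\le L\le cN$. Let $\Reg^\star(L)$ be the minimax expected regret among algorithms that have $\E\AS_T\le L$ on all instances. Then
\[
\sqrt{NT}+N\Big(\frac T{KL}\Big)^{2/3}\lesssim\Reg^\star(L)\lesssim\sqrt{NT}+N\Big(\frac T{KL}\Big)^{2/3}\log^{1/3}2n .
\]
\end{corollary}

\begin{proof}
Let $\Lambda_0=(Nn^{1/4}/(KL))^{2/3}$, so that $\Lambda_0\sqrt{NT}=N(T/(KL))^{2/3}\le T$.

For the upper bound take $\Lambda=\max\{1,C\Lambda_0\log^{1/3}2n\}$ with $C$ large. If $\Lambda\le\sqrt n$, apply Theorem~\ref{thm:warm}. Otherwise any fixed assortment has regret at most $T\le\Lambda\sqrt{NT}$.

For the lower bound, let $B$ be the worst-case regret of an admissible algorithm. Then $B\gtrsim\sqrt{NT}$ by~\cite{CW18}. (Their instances have $v_i\le3/(2K)$, and $2J\le cN$ forces $K\ge2$.) So $\Lambda=\max\{1,B/\sqrt{NT}\}$ satisfies $B\gtrsim\Lambda\sqrt{NT}$. If $\Lambda>\sqrt n/256$, then $B\gtrsim T$. Otherwise Theorem~\ref{thm:lb-warm} and $L\le cN$ give $\Lambda\gtrsim\Lambda_0$.
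\end{proof}

\section{Achieving the optimal number of assortment switches with known horizons}\label{sec:fh}

For long horizons, one sweep cannot bring the items to the accuracy at which Lemma~\ref{lem:switch} becomes useful. We bridge the gap with further coarse levels, each of which costs at most $N$ switches.

Keep $\nu$ and $\eta$ as in~\eqref{eq:param}. For an integer $q\ge1$, define
\[
z_j=\nu^{2^{-j}},\qquad \chi_q=\sqrt{z_q}=(\Lambda^2n)^{2^{-q-1}} .
\]
Suppose first that $z_q\ge2$. For $1\le j\le q$, let $s_j$ be the smallest level that is at least $\nu/x_j$, where
\[
x_j=2^{q-j}z_j\log z_j .
\]
The algorithm FH-\Lazy{} runs $\Sweep(s_1)$ and then $\Lazy(\nu,\eta,G)$, where the coarse levels of $G$ are $s_1\le\dots\le s_q$.

If $z_q<2$, the algorithm uses instead the largest $q'\ge1$ with $z_{q'}\ge2$. If there is no such $q'$, it offers a fixed assortment.

\begin{theorem}\label{thm:fh}
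For all $T\ge N$, $\Lambda\ge1$ and $q\ge1$, FH-\Lazy{} satisfies $\E\Reg_T\lesssim\Lambda\sqrt{NT}$ and
\[
\E\AS_T\le J+(q-1)N+O\Big(N\cdot\frac{\chi_q\log2\chi_q}{K\Lambda^2}\Big).
\]
In particular, for the least $q\ge1$ with $\chi_q^2\le2K\Lambda^2$,
\[
\E\AS_T\lesssim N\log\Big(2+\frac{\log n}{\log(2K\Lambda)}\Big).
\]
\end{theorem}

We first dispose of the degenerate cases. If $z_1<2$, then $n<4$ and every algorithm has regret at most $T\le2\sqrt{NT}$. If $q$ is replaced by $q'$, then $1\le\chi_q\le\chi_{q'}<2$, so the bound for $q'$ implies the bound for $q$. We may thus assume $z_q\ge2$.

\paragraph{Bounds for the coarse levels.}
Since $2^{q-j}=\log z_j/\log z_q\le\log z_j$, we have $2\le x_j\le z_j\log^2z_j$. The sequence $x_j$ is decreasing, so $\nu/x_j\ge\sqrt\nu/\log^2\nu\gtrsim\log\nu$. It follows that $s_j\asymp\nu/x_j$ and $\ell_\nu(s_j)\le1+\ln x_j\lesssim\log z_j\lesssim s_j$. Therefore
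\begin{equation}\label{eq:beta}
\beta_\nu(s_j)\lesssim\sqrt{\frac{x_j\log z_j}\nu}=2^{(q-j)/2}\sqrt{\frac{z_j}\nu}\,\log z_j .
\end{equation}

\paragraph{Upper bounding the number of assortment switches.}
The sweep accounts for $J$ switches. After it every item has passed $s_1$, so $\Gamma\le(q-1)N$ in Lemma~\ref{lem:switch}. By~\eqref{eq:beta}, $\beta_\nu(s_q)+\nu^{-1/2}\lesssim\chi_q\log(2\chi_q)/\sqrt\nu$. Since $\eta\sqrt\nu=\Lambda^2$, the first switching bound follows.

If $\chi_q^2\le2K\Lambda^2$, the last term of that bound is $O(N)$. The least such $q$ satisfies
\[
2^{q-1}\le\max\Big\{1,\frac{\log(\Lambda^2n)}{\log(2K\Lambda^2)}\Big\}\le1+\frac{\log n}{\log(2K\Lambda)} ,
\]
which gives the second bound.

\paragraph{Upper bounding the expected regret.}
We have $s_1\lesssim\nu/z_1=\sqrt\nu$. For $j<q$, inequality~\eqref{eq:beta} and $z_{j+1}=\sqrt{z_j}$ give
\[
s_{j+1}\beta_\nu(s_j)\lesssim\frac{\nu}{2^{q-j}\sqrt{z_j}\log z_j}\cdot2^{(q-j)/2}\sqrt{\frac{z_j}\nu}\log z_j=2^{-(q-j)/2}\sqrt\nu .
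\]
Every pair in $\mathcal P$ has the form $(s_j,s_{j+1})$, so the sum over $\mathcal P$ is $O(\sqrt\nu)$ for every $q$. Lemmas~\ref{lem:sweep} and~\ref{lem:regret} bound the regret by $O(N\sqrt\nu+T\eta+T/\sqrt\nu)=O(\Lambda\sqrt{NT})$. This proves Theorem~\ref{thm:fh}.\qed

\paragraph{The lower bound.}
The same ratio $\chi_q/(K\Lambda^2)$ governs the lower bound, which is proved in Appendix~\ref{app:lb-fh}.

\begin{theorem}\label{thm:lb-fh}
Let $K\le N/4$ and $\Lambda\ge1$. Suppose that an algorithm has $\E\Reg_T\le\Lambda\sqrt{NT}$ on all instances. If $q\ge1$, $\gamma\in(0,1/2]$ and $\chi_q\ge80000\,\gamma^{-4}K\Lambda^2$, then on some instance
\[
\E\AS_T\ge q\big((1-\gamma)(N-K+1)-1\big).
\]
In particular, if $n\ge CK^4\Lambda^6$ for a large absolute constant $C$, then on some instance
\[
\E\AS_T\gtrsim N\log\Big(2+\frac{\log n}{\log(2K\Lambda)}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:stairs}
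Fix a real number $\kappa>4$ that is not a power of two. Let $K\to\infty$ with $K=o(N)$, $n=K^{\kappa+o(1)}$ and $1\le\Lambda\le K^{o(1)}$. For a known horizon, the least worst-case value of $\E\AS_T$ compatible with regret $O(\Lambda\sqrt{NT})$ is $(\lfloor\log\kappa\rfloor-1+o(1))N$.
\end{corollary}

\begin{proof}
Let $q=\lfloor\log\kappa\rfloor-1\ge1$ and $\alpha=\kappa/2^{q+1}\in(1,2)$. Since $\chi_q=K^{\alpha+o(1)}$, Theorem~\ref{thm:lb-fh} eventually applies for every fixed $\gamma$. Since $\chi_{q+1}=K^{\alpha/2+o(1)}$ and $J=o(N)$, Theorem~\ref{thm:fh} with $q+1$ gives $qN+o(N)$.
\end{proof}

\section{Achieving the optimal number of assortment switches with unknown horizons}\label{sec:at}

The anytime algorithm AT-\Lazy{} takes a parameter $\Lambda\ge1$ and has two parts.

The first part uses the doubling trick. Let $2^{p_0}$ be the largest power of two not exceeding $(K/\log2K)^4$, a quantity that is at least $1$. For $p=0,\dots,p_0$, run the warm-up algorithm from scratch with horizon $2^pN$ and with its own $\Lambda$ set to $1$.

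The second part discards the data once and restarts the clock at $t=1$. Let $A$ be the smallest power of two that is at least $2(K\Lambda)^{1/3}$. For $p\ge1$, put
\[
\nu_p=(2\Lambda)^p,\qquad\eta_p=\frac\Lambda{\sqrt{\nu_p}},\qquad a_p=\max\big\{32A^j:\ j\ge0,\ 32A^j\le\max\{32,\nu_p/A^2\}\big\}.
\]
Let $G_p$ be the grid with coarse levels $32,32A,\dots,a_p$. Step $t$ belongs to the first phase $p\ge1$ with $t\le N\nu_p$. Phase $p$ is a run of $\Lazy(\nu_p,\eta_p,G_p)$ that uses all the data of the second part.

\begin{theorem}\label{thm:at}
For every $T\ge N$, AT-\Lazy{} satisfies $\E\Reg_T\lesssim\Lambda\sqrt{NT}$ and
\[
\E\AS_T\lesssim\min\Big\{\frac NKn^{1/4}\log2K,\ N\Big(1+\frac{\log n}{\log(2K\Lambda)}\Big)\Big\}.
\]
\end{theorem}

Consider the first part. Every run begun by time $T$ has $2^p\le2n$ and $p\le4\log K$. By Theorem~\ref{thm:warm}, run $p$ has regret $O(N2^{p/2})$ and makes $O(\frac NK2^{p/4}\log2K)$ switches, both in expectation. Summing over $p$ gives regret $O(\sqrt{NT})$ and $O(\min\{\frac NKn^{1/4}\log2K,\,N\})$ switches.

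Now suppose that the second part has begun. Then $n\gtrsim(K/\log2K)^4\gtrsim K^2$. In this range the second term of the minimum is at most a constant times the first. Indeed, if $n\le(2K)^8$, the second term is $O(N)$ and the first is $\Omega(N)$. If $n>(2K)^8$, the first term is at least $Nn^{1/8}\gtrsim N\log n$. It therefore suffices to prove the second bound.

Let $P$ be the last phase begun by time $T$. Then $\nu_P\le2\Lambda n$ and $P\le1+\log n/\log2\Lambda$.

\paragraph{Upper bounding the number of assortment switches.}
We apply Lemma~\ref{lem:switch} to each phase and collect three contributions.

First, the starts of phases cost at most $P$ switches. Since $\log(2K\Lambda)\le(1+\log K)\log2\Lambda\le N\log2\Lambda$, this is within the bound.

Second, each item passes each level $32A^j$ at most once. Each step contributes at most $1$ to the total credit, so the final credits $W_i$ sum to at most $T$. By concavity, the counts $\Gamma$ of all phases sum to at most
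\[
\sum_i\big(1+\log_A(1+W_i)\big)\le N\big(1+\log_A(1+n)\big)\lesssim N\Big(1+\frac{\log n}{\log(2K\Lambda)}\Big).
\]

Third, $a_p\ge\nu_p/A^3$ gives $\beta_{\nu_p}(a_p)\lesssim A^{3/2}\log A/\sqrt{\nu_p}$. The remaining term of Lemma~\ref{lem:switch} is thus at most a constant times
\[
\frac{NA^{3/2}\log A}{K\Lambda}\lesssim\frac{N\log(2K\Lambda)}{\sqrt{K\Lambda}}\lesssim\frac N{\log(2K\Lambda)}
\]
in each of the $P\le1+\log n$ phases.

\paragraph{Upper bounding the expected regret.}
Apply Lemma~\ref{lem:regret} with $\nu=\nu_P$ and $s_1=32$. A step $t$ in phase $p$ has $\nu_p\ge t/N$, so the sum over steps is at most $\sum_{t\le T}2\Lambda\sqrt{N/t}\lesssim\Lambda\sqrt{NT}$. Also $N\sqrt\nu\le\sqrt{2\Lambda NT}$, and $NK\lesssim\sqrt{NT}$ because $n\gtrsim K^2$.

Every pair in $\mathcal P$ has the form $(s,As)$ with $s\le\nu/A^3$. Hence
\[
\sum_{(s,s')\in\mathcal P}s'\beta_\nu(s)\lesssim A\sum_{s\le\nu/A^3}\sqrt s\,\ell_\nu(s)\lesssim\sqrt{\nu/A}\,\log A\lesssim\sqrt\nu .
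\]
This proves Theorem~\ref{thm:at}.\qed

\paragraph{The lower bound.}
Theorem~\ref{thm:lb-warm} applies to anytime algorithms and covers short horizons. For long horizons we prove the following in Appendix~\ref{app:lb-at}.

\begin{theorem}\label{thm:lb-at}
Let $K\le N/4$, $\Lambda\ge1$ and $n\ge CK^4\Lambda^6$, where $C$ is a large absolute constant. Suppose that an algorithm has $\E\Reg_t\le\Lambda\sqrt{Nt}$ on all instances and for all $t\le T$. Then on some instance $\E\AS_T\gtrsim N\log n/\log(2K\Lambda)$.
\end{theorem}

\section{Conclusion}

For $K\le N/4$ and $T\gtrsim NK^4$, we determined the assortment switching cost of minimax-optimal regret up to a constant factor, with and without knowledge of the horizon. For shorter horizons the cost is $\frac NK(T/N)^{1/4}$ up to a factor $O(\log2K)$, and we have not closed this gap. Our upper bounds also hold for $K>N/4$, but we prove no lower bound there. Finally, our switching bounds hold in expectation, and it would be useful to obtain the same rates under a hard budget.

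\appendix

\section{Omitted proofs from Section~\ref{sec:warm}}

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

For every set $S$ and real number $\theta$,
\begin{equation}\label{eq:identity}
(1+w(S))\big(\theta-R(S,w)\big)=\theta-\sum_{i\in S}w_i(r_i-\theta).
\end{equation}
So $\sum_{i\in S}w_i(r_i-\theta(w))\le\theta(w)$ whenever $|S|\le K$, with equality exactly for maximizers. Applying this to $\{i\in S:r_i\ge\theta(w)\}$ gives (a). Removing the items with $r_i<\theta(w)$ from a maximizer does not decrease the sum, which gives (b).

For (c), we may assume $\theta(w')\le\theta(w)$. Then (a) gives $\theta(w')\ge\sum_{i\in S(w)}w_i'(r_i-\theta(w))$. Subtract this from the equality in (b).\qed

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We drop the subscripts $i$ and $\nu$, write $Z=Z(s)$, and let $\varphi(x)=\min\{x,x^2\}$.

\paragraph{Tails of $Z$.}
For $|\lambda|\le1/4$ we have $\E e^{\lambda\Delta}=1/(1-v(e^\lambda-1))$. Using $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, we get $\ln\E e^{\lambda(\Delta-v)}\le3u\lambda^2$. The Chernoff bound gives
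\begin{equation}\label{eq:bernstein}
\Pr\big[|W_k-ku|\ge y\big]\le2\exp\Big(-\min\Big\{\frac{y^2}{12ku},\frac y8\Big\}\Big).
\end{equation}
If $Z<1-x$, then $W_k\ge s$ for $k=\lfloor(1-x)s/u\rfloor$, so $W_k-ku\ge xs$. If $Z>1+x$, then $W_k<s$ for $k=\lfloor(1+x)s/u\rfloor$. Since $u\le2$, this implies $ku-W_k\ge xs-2\ge xs/2$ when $xs\ge4$. By~\eqref{eq:bernstein},
\begin{equation}\label{eq:tail}
\Pr\big[|Z-1|>x\big]\le4e^{-s\varphi(x)/96}\qquad(x>0),
\end{equation}
where the case $xs<4$ is trivial because the right side then exceeds $1$.

Since $s\varphi(x)\ge x\sqrt s-1$, we obtain $\|Z-1\|_8\lesssim s^{-1/2}$. The first claim follows from $\sup_sZ(s)\le1+\sum_s|Z(s)-1|$ and Minkowski's inequality.

\paragraph{Overestimation.}
Let $z\le1/2$ and $k=\lfloor zs/u\rfloor$. If $Z\le z$, then $W_k\ge s$. Since $k/K\le ku\le s/2$, the sum $X=\sum_{e\le k}\Delta_e$ is then at least $s/2$. As $s\ge32$, this forces $X(X-1)\cdots(X-8)\ge(s/4)^9$. The variable $X$ is negative binomial, so
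\[
\E\big[X(X-1)\cdots(X-8)\big]=k(k+1)\cdots(k+8)\,v^9\le9!\,(kv)^9\le9!\,(zs)^9 .
\]
Thus $\Pr[Z\le z]\le9!\,(4z)^9$, and so $\|1/Z\|_8\lesssim1$. We have $h(s)\le(\beta(s)+|Z-1|)/Z$ and $\beta(s)\ge s^{-1/2}$. H\"older's inequality now gives the second claim.

\paragraph{Underestimation.}
We have $(1-U(s)/u)_+\le(Z-1-\beta(s))_+$. The function $\varphi$ is superadditive, because $\varphi(x)/x$ is nondecreasing. Also $s\varphi(\beta(s))\ge200\,\ell(s)$. By~\eqref{eq:tail},
\[
\Pr[Z-1-\beta(s)>x]\le4e^{-2\ell(s)}e^{-s\varphi(x)/96}.
\]
Therefore $\|(Z-1-\beta(s))_+\|_2\lesssim e^{-\ell(s)}s^{-1/2}\le\min\{1,s/\nu\}\,s^{-1/2}$. The sum of this bound over all powers of two is $O(\nu^{-1/2})$, which proves the third claim.\qed

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

The number of blocks is at most $J$ by construction. An item that takes part in the last round completes at least $Ks$ epochs there, and so passes $s$. The total number of no-purchases is at most $\lceil N/K\rceil\cdot4Ks\le8Ns$.

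If item $i$ takes part in round $j$, it has already completed $(2^j-1)s<k_i(s)$ epochs, and it ends the round with $(2^{j+1}-1)s$ epochs. So it completes at most $2k_i(s)+s$ epochs in all. Given that it takes part in round $j$, its expected number of purchases in that round is $2^jsv_i$. Its expected total number of purchases is therefore at most $v_i\E[2k_i(s)+s]\le2s\,\E Z_i(s)+s\lesssim s$.\qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $\theta^\star=\theta(v)$. Consider a step $t$ played by \Lazy, and let $w,\hth,S$ be its variables when $S$ is offered. The regret of this step is $(\theta^\star-\hth)+(\hth-R(S,v))$.

\paragraph{The first term.}
The vector $w$ is a UCB vector of the current run. By Lemma~\ref{lem:static}(c) and~\eqref{eq:sandwich},
\[
\theta^\star-\hth\le\sum_{i\in S(v)}u_i(r_i-\theta^\star)\,\xi_i ,
\]
with $\xi_i$ defined through $\nu_t$. The coefficients $u_i(r_i-\theta^\star)$ are deterministic and nonnegative, and they sum to at most $\theta^\star+1\le2$. By Lemma~\ref{lem:conc}, the right side has expectation $O(\nu_t^{-1/2})$.

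\paragraph{The second term.}
For $i\in S$ we have $0\le r_i-\hth\le1$. By~\eqref{eq:identity}, Lemma~\ref{lem:static}(b) and the recomputation rule,
\[
(1+v(S))\big(\hth-R(S,v)\big)=\sum_{i\in S}(w_i-v_i)(r_i-\hth)\le\eta_t+\sum_{i\in S}(\hv_i-v_i)_+ .
\]
Put $H_{i,t}=(\hv_i-v_i-u_i\nu^{-1/2})_+$. Since $\sum_{i\in S}u_i\le1+v(S)$, we get
\[
\hth-R(S,v)\le\eta_t+\nu^{-1/2}+\frac{\sum_{i\in S}H_{i,t}}{1+v(S)} .
\]
The conditional probability that $o_t=0$ is $1/(1+v(S))$. The fractions, summed over the steps under consideration, thus have the same expectation as $\sum_iH_i$, where
\[
H_i=\sum_tH_{i,t}\,\ind[i\in S_t,\ o_t=0].
\]

\paragraph{Bounding $\E H_i$.}
Each step counted in $H_i$ completes an epoch of $i$. At most $Ks_1$ of these steps begin before $i$ has passed $s_1$, and each contributes at most $1$. There are none if $i$ has passed $s_1$ at the start.

Charge every other step $t$ to the pair $(s,s')$, where $s$ is the largest level of $G_t$ that $i$ has passed and $s'$ is the next level of $G_t$. At most $k_i(s')$ steps are charged to a given pair. Define $h_i$ through $\nu$. Since $\beta_{\nu_t}\le\beta_\nu$, inequality~\eqref{eq:sandwich} bounds the total charge of the pair by
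\[
k_i(s')\,u_i\big(h_i(s)-\nu^{-1/2}\big)_+=s'Z_i(s')\big(h_i(s)-\nu^{-1/2}\big)_+ .
\]
For $h\ge0$ we have $(h-\nu^{-1/2})_+\le\min\{h,\nu h^3\}$. By H\"older's inequality and Lemma~\ref{lem:conc}, the expected charge is at most a constant times
\[
s'\min\{\beta_\nu(s),\ \nu\beta_\nu(s)^3\}.
\]
The pairs in $\mathcal P$ contribute $O(\sum_{\mathcal P}s'\beta_\nu(s))$. All other pairs have $s'=2s$, and they contribute at most a constant times
\[
\sum_{s\le\nu}\sqrt s\,\ell_\nu(s)+\sum_{s>\nu}\frac\nu{\sqrt s}\lesssim\sqrt\nu .
\]
Summing over the items completes the proof.\qed

\section{Lower bound proofs}

Throughout this appendix, $K\le N/4$ and $M=N-K+1$. Then $3N/4\le M\le N$ and $M\ge3K+1\ge4$.

\subsection{The instances and a covering lemma}

Fix $m\in[K]$ and $\varepsilon\in(0,1]$, and set all rewards to $1$. There are $K-m$ \emph{anchors}, each with preference parameter $1/K$. The other $N-K+m$ items are \emph{contenders}. For a set $F$ of at most $m$ contenders, instance $F$ gives contender $j$ the parameter $(1+\varepsilon\,\ind[j\in F])/(2K)$.

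Let $c(S)$ be the number of contenders in $S$. Let $S^\star$ consist of all anchors and $m$ contenders that include $F$, so that $v(S^\star)\le1$. A feasible set $S$ has at most $K-\max\{m,c(S)\}$ anchors. Hence
\[
v(S^\star)-v(S)\ge\frac{|c(S)-m|+\varepsilon|F\setminus S|}{2K}.
\]
The derivative of $x/(1+x)$ is at least $1/4$ on $[0,1]$. So $S^\star$ is optimal, and
\begin{equation}\label{eq:gap}
R(S^\star,v)-R(S,v)\ge\frac{|c(S)-m|+\varepsilon|F\setminus S|}{8K}.
\end{equation}
Call $S$ \emph{wide} if $c(S)\ge2m$, and \emph{narrow} otherwise. By~\eqref{eq:gap}, a wide assortment has regret at least $c(S)/(16K)$. A contender is \emph{covered} in a time interval if it belongs to a narrow assortment offered during that interval.

\begin{lemma}\label{lem:cover}
Let $0\le t<t'$ be integers, and suppose that an algorithm has $\E\Reg_{t'}\le B$ on all instances. Let $m\in[K]$, $\gamma\in(0,1/2]$ and $y\ge1$ satisfy
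\[
\text{(i) } KMy\ge(2m-1)t+16KB,\qquad
\text{(ii) } t'-t\ge\frac{8Ky}\gamma,\qquad
\text{(iii) } \gamma^2m(t'-t)>46KB\sqrt y .
\]
Put $\varepsilon=\gamma/\sqrt{2y}$. Then on some instance $F$ with $|F|=m-1$, the expected number of contenders covered in $(t,t']$ exceeds $(1-\gamma)M$. If $m=K$ and $t=0$, condition (i) is not needed.
\end{lemma}

\begin{proof}
Suppose not, and fix $F$ with $|F|=m-1$. There are $M$ contenders $j\notin F$, and the averages below are taken over them.

Let $X_j$ count the steps $\tau\le t'$ at which $j\in S_\tau$ and either $\tau\le t$ or $S_\tau$ is wide. Narrow steps contribute at most $(2m-1)t$ to $\sum_jX_j$. Wide steps contribute at most $16KB$ in expectation. By (i), the average of $\E_FX_j$ is at most $Ky$. If $m=K$ and $t=0$, there are no wide assortments and $X_j=0$, so this holds without (i).

Let $\mathcal E_j$ be the event that $j$ is not covered in $(t,t']$ and $X_j\le(t'-t)/2$. By our supposition, Markov's inequality and (ii), the average of $\Pr_F[\mathcal E_j]$ is at least $\gamma-\gamma/4$.

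We now compare the instances $F$ and $F\cup\{j\}$. Their choice distributions agree when $j\notin S$. When $j\in S$, let $p\le1/(2K)$ be the probability of choosing $j$ under $F$. The KL divergence of the first distribution from the second is then
\[
\ln(1+\varepsilon p)-p\ln(1+\varepsilon)\le p\big(\varepsilon-\ln(1+\varepsilon)\big)\le\frac{\varepsilon^2}{4K}.
\]
Stop the process just before the first step of $(t,t']$ that would cover $j$, or after step $t'$ if there is none. The stopped history and the algorithm's random seed determine $\mathcal E_j$. Before stopping, $j$ is offered at most $X_j$ times. The chain rule and Pinsker's inequality give
\[
\Pr\nolimits_{F\cup\{j\}}[\mathcal E_j]\ge\Pr\nolimits_F[\mathcal E_j]-\varepsilon\sqrt{\frac{\E_FX_j}{8K}} .
\]
By concavity, the last term has average at most $\varepsilon\sqrt{y/8}=\gamma/4$. So the average of $\Pr_{F\cup\{j\}}[\mathcal E_j]$ is at least $\gamma/2$, for every $F$.

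Choose $F$ uniformly and then $j\notin F$ uniformly. Then $F'=F\cup\{j\}$ is a uniform $m$-set of contenders, and $j$ is a uniform element of it. Hence some $F'$ satisfies $\sum_{j\in F'}\Pr_{F'}[\mathcal E_j]\ge m\gamma/2$. On $\mathcal E_j$, item $j$ is absent during at least half of $(t,t']$. By~\eqref{eq:gap} and (iii),
\[
\E_{F'}\Reg_{t'}\ge\frac{m\gamma}2\cdot\frac{t'-t}2\cdot\frac\varepsilon{8K}=\frac{\gamma^2m(t'-t)}{32\sqrt2\,K\sqrt y}>B ,
\]
a contradiction.
\end{proof}

For $m=1$, the lemma always concerns the instance $F=\emptyset$, which does not depend on $\varepsilon$. A narrow assortment then contains at most one contender. Consequently, if the lemma applies with $m=1$ to $q$ disjoint intervals in $(0,T]$, this single instance satisfies
\begin{equation}\label{eq:intervals}
\E\AS_T\ge q\big((1-\gamma)M-1\big).
\end{equation}
For $\gamma=1/2$, the right side is at least $qM/4$.

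\subsection{Proof of Theorem~\ref{thm:lb-warm}}\label{app:lb-warm}

Let $B=\Lambda\sqrt{NT}$, so that $N\le B\le T/256$. Let $L$ be the supremum of $\E\AS_T$ over all instances. We apply Lemma~\ref{lem:cover} twice, both times with $t=0$, $t'=T$ and $\gamma=1/2$.

First take $m=K$ and $y=1$. Conditions (ii) and (iii) read $T\ge16K$ and $T>184B$, and both hold. So on some instance more than $M/2$ distinct items are offered in expectation. The number of distinct items offered is at most $K+\IS_T$, and also at most $K+K\AS_T$. Since $M/2-K\ge N/8$, this instance has $\E\IS_T\ge N/8$, and $L\ge N/(8K)\ge1/2$.

Next take $y=16B/M$ and $m=\lfloor184KB\sqrt y/T\rfloor+1$. Conditions (i) and (iii) hold by construction, and (ii) follows from $T\ge256B$ and $K\le M$. If $m\le K$, the lemma gives $(2m-1)(1+L)>M/2$. Since $1+L\le3L$, we get $L\gtrsim N/m$. If $m>K$, the same bound follows from $L\ge N/(8K)$. Finally,
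\[
m\lesssim1+\frac{KB^{3/2}}{T\sqrt N}=1+\frac{K\Lambda^{3/2}}{n^{1/4}} ,
\]
which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lb-fh}}\label{app:lb-fh}

Let $B=\Lambda\sqrt{NT}$, $b=B/M$ and $D=200/\gamma^2$. Then $\Lambda\sqrt n\le b\le\frac43\Lambda\sqrt n$, and the hypothesis reads $\chi_q\ge2D^2K\Lambda^2$. Define
\[
y_j=(Db)^{2-2^{-j}}\quad(0\le j\le q),\qquad t_0=0,\qquad t_j=\lfloor KMy_j/2\rfloor\quad(1\le j\le q).
\]
We have $y_q\le\frac{16}9D^2\Lambda^2n/\chi_q\le n/K$, so $t_q\le T$. For $j<q$,
\[
y_{j+1}=Db\sqrt{y_j},\qquad \frac{y_{j+1}}{y_j}=(Db)^{2^{-j-1}}\ge\chi_q\ge2D^2,\qquad t_{j+1}-t_j\ge\frac{KMy_{j+1}}4 .
\]
We check Lemma~\ref{lem:cover} on $(t_j,t_{j+1}]$ with $m=1$ and $y=y_j$. The regret is nondecreasing in time, so $B$ bounds it at $t_{j+1}$. Condition (i) holds because $t_j\le KMy_j/2$ and $16KB=16KMb\le KMy_j/2$. Condition (ii) holds because $t_{j+1}-t_j\ge2D^2Ky_j$. For (iii),
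\[
\gamma^2(t_{j+1}-t_j)\ge\frac{\gamma^2KMDb\sqrt{y_j}}4=50KB\sqrt{y_j}.
\]
The first claim now follows from~\eqref{eq:intervals}.

For the second claim, take $\gamma=1/2$ and $C=(2D^2)^4$. Then $n\ge CK^4\Lambda^6$ says that $q=1$ satisfies the hypothesis. Let $q$ be the largest integer that satisfies it. From $\chi_{q+1}<2D^2K\Lambda^2$ we get $2^q\gtrsim\log n/\log(2K\Lambda)$. Since $q\ge1$, this gives $q\gtrsim\log(2+\log n/\log(2K\Lambda))$, and~\eqref{eq:intervals} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lb-at}}\label{app:lb-at}

Let $D=10^7$, and define
\[
t_0=0,\qquad t_1=N\lceil D^2K^4\Lambda^6\rceil,\qquad t_{j+1}=\lceil DK\Lambda^2\rceil\,t_j\quad(j\ge1).
\]
Let $q$ be the largest index with $t_q\le T$. If $C\ge2D^2$, then $q\ge1$, and $t_{q+1}>T$ implies $q\gtrsim\log n/\log(2K\Lambda)$.

Fix $j<q$ and write $t=t_j$ and $t'=t_{j+1}$. We apply Lemma~\ref{lem:cover} with
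\[
m=1,\qquad\gamma=\frac12,\qquad B=\Lambda\sqrt{Nt'},\qquad y=\frac{t+16KB}{KM}\ge1 .
\]
Condition (i) holds with equality. We have $t\le t'/(DK\Lambda^2)$, and $t'\ge D^2K^4\Lambda^6N$ gives $B\le t'/(DK^2\Lambda^2)$. Therefore
\[
y\le\frac{17t'}{DK^2\Lambda^2M}\le\frac{23t'}{DK^2\Lambda^2N}.
\]
Since $t'-t\ge t'/2\ge16Ky$, condition (ii) holds. Condition (iii) holds because
\[
46KB\sqrt y\le46\,t'\sqrt{23/D}<t'/8\le\gamma^2(t'-t).
\]
By~\eqref{eq:intervals}, $\E\AS_T\ge qM/4\gtrsim N\log n/\log(2K\Lambda)$.\qed

\end{document}
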